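\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}
\newtheorem{thm}[ozn]{Theorem}
\newtheorem{cor}[ozn]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[ozn]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{Q_n^{cor}}
\newcommand{\hl}{\hat\lambda_n}
\newcommand{\hb}{\hat\beta_n}

\begin{document}

\title[Cox model with measurement errors and expanding parameter set]
{Necessary and sufficient conditions for consistent estimation in Cox proportional hazards model with measurement errors and expanding parameter set}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The corrected estimator of the baseline hazard rate $\lambda(\cdot)$ and the regression parameter $\beta$ is studied in the Cox model with additive measurement error. Kukush and Chernova (2017) [Teor. Imovir. Mat. Stat. {\bf 96}, 100--109] proved its strong consistency when $\beta$ lies in a known compact set and $\lambda(\cdot)$ has a known Lipschitz constant. Here the set for $\beta$, of radius $R_n$, and the Lipschitz constant $L_n$ may grow with the sample size $n$. The estimator is strongly consistent in all models of a wide class if, and only if, $L_n=o(n/\log n)$, $R_n=o(\log(n/L_n))$, and the errors obey a one-sided law of large numbers. For $N(0,\sigma_U^2I_m)$ errors and balls, the last condition means that $\sigma_UR_n\le\sqrt{2\log n}+o((\log n)^{1/4})$. We also construct a strongly consistent estimator which requires neither a bound on $\beta$ nor any smoothness of $\lambda(\cdot)$ beyond continuity.
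\end{abstract}
\maketitle

\section{Introduction}
In the proportional hazards model of Cox (1972) \cite{Cox}, the intensity of a lifetime $T$, given a random covariate $X\in\R^m$, equals
\[
\lambda_0(t)\exp(\beta_0^TX),\quad t\ge0 .
\]
The lifetime is censored by a random variable $C$ with an unknown distribution on a known interval $[0,\tau]$. Thus one records $Y=\min\{T,C\}$ and $\Delta=I(T\le C)$. The covariate is seen only through
\[
W=X+U,
\]
where the error $U$ has a known moment generating function $M_U(\beta)=\E e^{\beta^TU}$. The three elements $(T,X)$, $C$, $U$ are independent.

The data are $n$ independent copies $(Y_i,\Delta_i,W_i)$ of $(Y,\Delta,W)$. The vector $\beta_0$ and the function $\lambda_0$ on $[0,\tau]$ are estimated by maximizing the corrected log-likelihood of Augustin (2004) \cite{Aug},
\[
\Q(\lambda,\beta)=\frac1n\sum_{i=1}^n\left[\Delta_i\bigl(\log\lambda(Y_i)+\beta^TW_i\bigr)-\frac{\exp(\beta^TW_i)}{M_U(\beta)}\int_0^{Y_i}\lambda(u)\,du\right].
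\]
The parameter set has to be restricted. For instance, if $U$ is nondegenerate normal, then $\log M_U(\beta)$ is quadratic in $\beta$, and the supremum of $\Q$ over constant $\lambda$ and all $\beta\in\R^m$ is infinite as soon as one failure is observed.

Kong and Gu (1999) \cite{KG} give the asymptotic theory of the corrected score estimators of $\beta_0$ and of the cumulative hazard. Huang (2014) \cite{Huang} shows, in the loglinear model for counts, how a corrected score goes astray at extreme parameter values. Kukush et al.\ (2011) \cite{KuBar} prove consistency of the maximizer of $\Q$ over a compact set, and Chimisov and Kukush (2014) \cite{ChiKu} prove its asymptotic normality.

The closest result is Theorem 3 of Kukush and Chernova (2017) \cite{KC}. It gives strong consistency when $\lambda$ ranges over all nonnegative functions with a fixed Lipschitz constant and $\beta$ ranges over a fixed compact set. It assumes that $\lambda_0>0$ and that $X$ and $U$ have exponential moments of an order exceeding the radius of that set. The later papers on confidence regions \cite{CK18} and tests \cite{CK19} keep both restrictions on the parameter set. So all these results require prior bounds on $\beta_0$ and on the slope of $\lambda_0$.

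We remove both bounds by letting the parameter set expand with $n$, as in the method of sieves \cite{GH}, and we determine exactly which expansions preserve consistency. For a fixed Lipschitz constant we also replace the exponential moments of $X$ by $\E\|X\|<\infty$ and allow $\lambda_0$ to have zeros.

Several ideas come from elsewhere. The compactness argument in part 5 of the proof of Theorem \ref{suff} follows \cite{KC}. The local perturbation by a cone in part 7 is adapted from the analysis of Lipschitz least squares by Schmidt-Hieber and Zamolodtchikov (2024) \cite{SZ} and Peng (2026) \cite{Peng}. The breakdown of the law of large numbers for $\sum_i e^{\beta U_i}$ with growing $\beta$ is described by Ben Arous, Bogachev and Molchanov (2005) \cite{BBM}; in the normal case it occurs at the critical point $\sqrt{2\log n}$ of the random energy model. The comparison of a relative entropy with $\log n$ in Corollary \ref{ex}(d) is familiar from importance sampling \cite{CD}.

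Section 2 proves consistency under two growth conditions, and Section 3 shows that they are necessary. Section 4 makes the conditions explicit and constructs parameter sets that satisfy them. Section 5 contains closing remarks.

\section{Consistent estimation on expanding parameter sets}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the supremum norm of a function, and $[x]$ for the integer part. We put $\log0=-\infty$ and $0\cdot(\pm\infty)=0$. Let $K_\lambda(L)$ be the set of nonnegative functions on $[0,\tau]$ with Lipschitz constant at most $L$. The first two conditions describe the error and the parameter set.
\begin{enumerate}
\item[(i)] $\E U=0$, and the set $\mathcal D=\{\beta:M_U(\beta)<\infty\}$ contains a neighborhood of the origin.
\item[(ii)] $\Theta_n=K_\lambda(L_n)\times B_n$, with nonrandom $L_n>0$ and nonempty $B_n\subset\mathcal D$. Either $L_n\equiv L$ (the \emph{fixed case}) or $L_n\to\infty$ (the \emph{growing case}).
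\end{enumerate}
The next four concern the model.
\begin{enumerate}
\item[(iii)] $\E\|X\|<\infty$, and $X$ is not concentrated on an affine hyperplane.
\item[(iv)] $\Prob(C>t)>0$ for every $t<\tau$.
\item[(v)] $\lambda_0$ is continuous, nonnegative and not identically zero on $[0,\tau]$, and $\beta_0\in B_n$ for all large $n$.
\item[(vi)] In the fixed case, $\lambda_0\in K_\lambda(L)$. In the growing case, $\Prob(C=\tau)>0$ and $\E e^{\beta^TW}<\infty$ for all $\beta$ near $\beta_0$.
\end{enumerate}
Denote
\[
R_n=\sup_{\beta\in B_n}\|\beta\|,\qquad \hat M_k(\beta)=\frac1k\sum_{i=1}^ke^{\beta^TU_i}.
\]
The two growth conditions involve only $\Theta_n$ and the known law of $U$.
\begin{enumerate}
\item[(vii)] $L_n\log n/n\to0$ and $R_n/\log(n/L_n)\to0$.
\item[(viii)] For every $c\in(0,1)$,
\[
Z_n(c):=\sup_{\beta\in B_n}\frac{1}{1+\|\beta\|}\log_+\frac{M_U(\beta)}{\hat M_{[cn]}(\beta)}\to0\quad\text{a.s.}
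\]
\end{enumerate}
As in \cite{KC}, a statement holds \emph{eventually} if, with probability one, it fails for only finitely many $n$.

\begin{ozn}\label{est}
Let $\varepsilon_n>0$ and $\varepsilon_nL_n\to0$. A corrected estimator is a Borel function $(\hl,\hb)$ of the observations, with values in $\Theta_n$, for which
\begin{equation}\label{max}
\Q(\hl,\hb)\ge\sup_{\Theta_n}\Q-\varepsilon_n
\end{equation}
whenever the supremum is finite. Corrected estimation is strongly consistent if the supremum is finite \emph{eventually} and every corrected estimator satisfies
\[
\max_{t\in[0,\tau]}|\hl(t)-\lambda_0(t)|\to0\quad\text{and}\quad\hb\to\beta_0\quad\text{a.s.}
\]
\end{ozn}

Corrected estimators exist. Indeed, $\Q$ is a continuous $[-\infty,\infty)$-valued function of the triple $(\lambda,\beta,M_U(\beta))$, which runs over a separable metric space. One can therefore take the first element of a countable dense subset that satisfies (\ref{max}).

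\begin{thm}\label{suff}
If (i) -- (viii) hold, then corrected estimation is strongly consistent.
\end{thm}

The theorem of \cite{KC} is a special case. There $L_n\equiv L$ and $B_n$ is a fixed compact subset of the interior of $\mathcal D$, so (vii) is trivial and (viii) follows from Corollary \ref{ex}(d) below.

\begin{proof}
Put $p=\Prob(\Delta=1)$, $\mu=\E[X|\Delta=1]$, and
\[
N_n=\frac1n\sum_{i=1}^n\Delta_i\delta_{Y_i},\qquad p_n=N_n([0,\tau]),\qquad V_n=\frac1n\sum_{i=1}^n\Delta_iW_i,
\]
\[
S_n(t,\beta)=\frac1n\sum_{i=1}^nI(Y_i\ge t)\frac{e^{\beta^TW_i}}{M_U(\beta)},\qquad s(t,\beta)=\E\bigl[I(Y\ge t)e^{\beta^TX}\bigr].
\]
Here $\delta_y$ is the unit mass at $y$, and $s$ may be infinite. Write $s_0=s(\cdot,\beta_0)$. The function $S_n$ is nonincreasing in $t$, and
\[
\Q(\lambda,\beta)=\int\log\lambda\,dN_n+\beta^TV_n-\int_0^\tau\lambda(t)S_n(t,\beta)\,dt .
\]
Given $X$, an observed failure time has the subdensity
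\[
g(t,X)=\lambda_0(t)e^{\beta_0^TX}\Prob(Y\ge t|X).
\]
Its unconditional subdensity is $\nu(t)=\E g(t,X)=\lambda_0(t)s_0(t)$. We have $\Prob(Y\ge t|X)>0$ for $t<\tau$, and also for $t=\tau$ in the growing case. Hence $\Prob(\Delta=1|X)>0$.

By the strong law of large numbers (SLLN), almost surely $p_n\to p>0$, $V_n\to p\mu$, and $N_n$ converges weakly to $\nu(t)dt$. Only countably many almost sure statements are used below, and we work on their intersection. The constants $D_1,D_2,\dots$ are nonrandom and do not depend on $n$, $\lambda$, $\beta$.

\smallskip
1. We begin with the limit objective function. For a bounded Borel function $\lambda\ge0$ and $\beta\in\R^m$, put
\[
q_\infty(\lambda,\beta)=\int_0^\tau\nu\log\lambda\,dt+p\beta^T\mu-\int_0^\tau\lambda(t)s(t,\beta)\,dt\in[-\infty,\infty),
\]
and let $q_0=q_\infty(\lambda_0,\beta_0)$. Write $h=\lambda(t)e^{\beta^TX}$ and $h_0=\lambda_0(t)e^{\beta_0^TX}$. The number $q_0$ is finite, because $\int\lambda_0s_0\,dt=p$ and
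\[
\int_0^\tau\nu\log_-\lambda_0\,dt\le\E\int_0^\tau h_0\log_-h_0\,dt+\E|\beta_0^TX|\le\tau/e+\E|\beta_0^TX| .
\]
If $q_\infty(\lambda,\beta)>-\infty$, then
\[
q_0-q_\infty(\lambda,\beta)=\E\int_0^\tau\Prob(Y\ge t|X)\Bigl(h_0\log\frac{h_0}{h}-h_0+h\Bigr)dt .
\]
The expression in parentheses is nonnegative and vanishes only if $h=h_0$. Thus $q_\infty(\lambda,\beta)\ge q_0$ forces $h=h_0$ a.s.\ for almost every $t$. Taking such a $t$ with $\lambda_0(t)>0$, we see that $(\beta-\beta_0)^TX$ is a.s.\ constant. By (iii),
\begin{equation}\label{ident}
q_\infty(\lambda,\beta)\ge q_0\quad\Longrightarrow\quad\beta=\beta_0\ \text{ and }\ \lambda=\lambda_0\ \text{a.e.}
\end{equation}

The SLLN gives $\Q(\lambda_0,\beta_0)\to q_0$. In the fixed case, $(\lambda_0,\beta_0)\in\Theta_n$ for large $n$. In the growing case, take $\theta>0$ and a Lipschitz function $\lambda_\theta$ with $\lambda_0\le\lambda_\theta\le\lambda_0+\theta$. Then $(\lambda_\theta,\beta_0)\in\Theta_n$ for large $n$, and
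\[
\Q(\lambda_\theta,\beta_0)\ge\Q(\lambda_0,\beta_0)-\theta\tau S_n(0,\beta_0),
\]
where $S_n(0,\beta_0)\to s_0(0)<\infty$. So in both cases
\begin{equation}\label{low}
\liminf_{n\to\infty}\,\sup_{\Theta_n}\Q\ge q_0 .
\end{equation}

\smallskip
2. Next we bound $S_n$ from below. Let $A\subset\R^m$ be a bounded Borel set, and let $0<c<\Prob(X\in A,Y\ge r)$. List in order the errors of those subjects for which $X_i\in A$ and $Y_i\ge r$. Since the errors are independent of all $(X_i,Y_i)$, this list is again an i.i.d.\ sequence with the law of $U$. Let $Z_n'$ be the quantity $Z_n(c)$ computed from it, so that $Z_n'\to0$ a.s.\ by (viii). \emph{Eventually} at least $[cn]$ of these subjects are among the first $n$, and then for all $\beta\in B_n$
\begin{equation}\label{cell}
\frac1n\sum_{i=1}^nI(X_i\in A,Y_i\ge r)\frac{e^{\beta^TW_i}}{M_U(\beta)}\ge\frac{[cn]}{n}\exp\Bigl(\inf_{x\in A}\beta^Tx-Z_n'(1+\|\beta\|)\Bigr).
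\end{equation}

Suppose that $\beta_{n'}\in B_{n'}$ and $\beta_{n'}\to\beta_*$ along a subsequence. Apply (\ref{cell}) with rational $c$, rational $r>t$ and dyadic cubes $A$. For any finite family of disjoint cubes,
\[
\liminf S_{n'}(t,\beta_{n'})\ge\sum_A\Prob(X\in A,Y\ge r)\inf_{x\in A}e^{\beta_*^Tx}.
\]
The supremum of the right-hand side over such families is $s(r,\beta_*)$. Letting $r\downarrow t$, we get
\begin{equation}\label{lsc}
\liminf S_{n'}(t,\beta_{n'})\ge s(t,\beta_*)
\end{equation}
for every $t<\tau$ that is not an atom of $Y$.

We also need a bound for large $\beta$. The law of $X$ given $\Delta=1$ has mean $\mu$ and is equivalent to the law of $X$. By (iii), for each unit vector $v$ there is a point $x$ in the support of $X$ with $v^T(x-\mu)>0$. Since the unit sphere is compact, there are $\delta>0$ and finitely many support points $x_j$ such that
\[
\max_j\beta^T(x_j-\mu)\ge3\delta\|\beta\|,\quad\beta\in\R^m .
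\]
In the growing case put $\tau'=\tau$. In the fixed case choose $\tau'\in(0,\tau)$ so close to $\tau$ that
\begin{equation}\label{tail}
2(\|\mu\|+\delta)\int_{\tau'}^\tau\nu\,dt\le p\delta/4 .
\end{equation}
Apply (\ref{cell}) with $r=\tau'$ to the balls of radius $\delta$ around the points $x_j$. The corresponding $Z_n'$ are \emph{eventually} less than $\delta$. Hence there is $c_0>0$ such that \emph{eventually}
\begin{equation}\label{sigma}
S_n(\tau',\beta)\ge3\sigma(\beta)\ \text{ for all }\beta\in B_n,\quad\text{where }\ \sigma(\beta)=c_0e^{\beta^T\mu+\delta\|\beta\|}.
\end{equation}

\smallskip
3. A function $\lambda$ may raise the likelihood by having narrow peaks at the failure times. To control this effect, we show that \emph{eventually}, for all $\lambda\in K_\lambda(L_n)$ and $0<\sigma\le n/L_n$,
\begin{equation}\label{peak}
\int_{[0,\tau']}\log\lambda\,dN_n\le D_1-N_n([0,\tau'])\log\sigma+\sigma\int_0^{\tau'}\lambda\,dt .
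\end{equation}
Split $[0,\tau']$ into $n$ intervals of length $w=\tau'/n$. Let $k_j$ be the number of observed failures in the $j$th interval, and let $\bar\lambda_j$ be the average of $\lambda$ over it. On that interval $\lambda\le\bar\lambda_j+L_nw$. For $k_j>0$, the inequality
\begin{equation}\label{logineq}
\log z\le\log y+z/y,\quad y>0,
\end{equation}
with $y=k_j/(\tau'\sigma)$ yields
\[
\frac{k_j}{n}\log(\bar\lambda_j+L_nw)\le\frac{k_j}{n}\log\frac{k_j}{\tau'\sigma}+\sigma w(\bar\lambda_j+L_nw).
\]
For $k_j=0$ this is trivial. Sum over $j$ and note that $\sigma nL_nw^2\le\tau^2$. We obtain (\ref{peak}), provided that $\mathcal E_n=n^{-1}\sum_jk_j\log k_j$ is \emph{eventually} bounded by a constant.

Each $k_j$ is binomial with parameters $n$ and $\pi_j$, where $\pi_j$ is the integral of $\nu$ over the interval. If $k_j'$ is binomial with parameters $n-1$ and $\pi_j$, then
\[
\E k_j\log k_j=n\pi_j\E\log(1+k_j')\le n\pi_j\log(1+n\pi_j).
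\]
The function $x\log(1+\tau x)$ is convex. Two applications of Jensen's inequality and the bound $\int g\,dt\le1$ give
\[
\E\mathcal E_n\le\int_0^\tau\nu\log(1+\tau\nu)\,dt\le\E\int_0^\tau g\log(1+\tau g)\,dt\le\E\log\bigl(1+\tau\|\lambda_0\|e^{\beta_0^TX}\bigr).
\]
The right-hand side is finite by (iii). Changing one observation changes $\mathcal E_n$ by at most $d=2(1+\log n)/n$. By the bounded differences inequality \cite{McD},
\[
\Prob(\mathcal E_n>\E\mathcal E_n+1)\le\exp\bigl(-2/(nd^2)\bigr).
\]
These probabilities are summable, and (\ref{peak}) follows.

\smallskip
4. Now we show that the estimator stays bounded. For $(\lambda,\beta)\in\Theta_n$ put
\[
J=\int_0^{\tau'}\lambda\,dt,\qquad\sigma=\sigma(\beta),\qquad r_n=N_n((\tau',\tau]).
\]
We have $|\log\sigma|\le|\log c_0|+(\|\mu\|+\delta)\|\beta\|$. Therefore (vii) implies that, for large $n$, $\sigma\le n/L_n$ for all $\beta\in B_n$, and (\ref{peak}) applies.

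In the fixed case $\|\lambda\|\le J/\tau'+L\tau$, and (\ref{logineq}) with $1/y=\tau'\min\{\sigma,1\}$ gives
\[
\int_{(\tau',\tau]}\log\lambda\,dN_n\le D_2+r_n|\log\sigma|+\sigma J .
\]
In the growing case the left-hand side is zero and $r_n=0$. By (\ref{sigma}), $\int_0^\tau\lambda S_n\,dt\ge3\sigma J$. Combining these bounds, we get
\[
\Q(\lambda,\beta)\le D_1+D_2-p_n\log\sigma+2r_n|\log\sigma|+\beta^TV_n-\sigma J .
\]
Here
\[
-p_n\log\sigma+\beta^TV_n=-p_n\log c_0+\beta^T(V_n-p_n\mu)-p_n\delta\|\beta\|,
\]
with $V_n-p_n\mu\to0$, and $r_n\to\int_{\tau'}^\tau\nu\,dt$. In view of (\ref{tail}), \emph{eventually}
\[
\Q(\lambda,\beta)\le D_3-\frac{p\delta}{2}\|\beta\|-\sigma(\beta)\int_0^{\tau'}\lambda\,dt\quad\text{on }\Theta_n .
\]
So the supremum in (\ref{max}) is \emph{eventually} finite. By (\ref{low}), the sequence $\hb$ is bounded, and then so is $\int_0^{\tau'}\hl\,dt$.

\smallskip
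5. Consider the fixed case. The functions $\hl$ are uniformly bounded and equicontinuous. Let $(\lambda_*,\beta_*)$ be the limit of a convergent subsequence of $(\hl,\hb)$. For each $\theta>0$, the inequality $\hl\le\lambda_*+\theta$ holds far enough along it. From (\ref{low}), the weak convergence of $N_n$, (\ref{lsc}) and Fatou's lemma we get
\[
q_0\le\int_0^\tau\nu\log(\lambda_*+\theta)\,dt+p\beta_*^T\mu-\int_0^\tau\lambda_*(t)s(t,\beta_*)\,dt .
\]
Letting $\theta\downarrow0$ gives $q_0\le q_\infty(\lambda_*,\beta_*)$ by monotone convergence. By (\ref{ident}) and continuity, $(\lambda_*,\beta_*)=(\lambda_0,\beta_0)$. This settles the fixed case.

\smallskip
6. From now on $L_n\to\infty$. In this part we prove that $\hb\to\beta_0$. The function $\nu\le\|\lambda_0\|s_0(0)$ is now bounded. Split $[0,\tau]$ into equal intervals $I_j$ of length $w_n\sim(\log n/(nL_n))^{1/2}$. By (vii), $L_nw_n\to0$ and $nw_n/\log n\to\infty$. For each $\eta>0$, Bernstein's inequality gives
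\[
\Prob\Bigl(\Bigl|N_n(I_j)-\int_{I_j}\nu\,dt\Bigr|>\eta w_n\Bigr)\le2\exp\Bigl(-\frac{\eta^2nw_n}{2\|\nu\|+\eta}\Bigr).
\]
By the union bound and the Borel--Cantelli lemma,
\[
\rho_n:=\max_jw_n^{-1}\Bigl|N_n(I_j)-\int_{I_j}\nu\,dt\Bigr|\to0\quad\text{a.s.}
\]
Let $\varphi$ have Lipschitz constant $L'$ on $[0,\tau]$ and vanish outside an interval of length $l$. Replacing $\varphi$ by its average on each $I_j$, we find that
\begin{equation}\label{hist}
\Bigl|\int\varphi\,dN_n-\int_0^\tau\varphi\nu\,dt\Bigr|\le\rho_n\int_0^\tau|\varphi|\,dt+L'w_n(2\|\nu\|+\rho_n)(l+2w_n).
\end{equation}

Fix $\theta>0$ and take $\varphi=\log(\hl+\theta)$, $L'=L_n/\theta$, $l=\tau$. The integrals $\int|\varphi|\,dt$ are bounded by part 4. Thus
\[
\int\log\hl\,dN_n\le\int_0^\tau\nu\log(\hl+\theta)\,dt+o(1).
\]
For $k\ge1$ put $S_n^k(t)=\min\{S_n(t,\hb),k\}$. By (\ref{sigma}), these functions are bounded away from zero for large $n$. Since $\nu\log z-zS\le\nu\log(\nu/S)-\nu$ for all $z,S>0$, we obtain
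\[
\Q(\hl,\hb)\le\int_0^\tau\nu\log\frac{\nu}{S_n^k}\,dt-p+\theta k\tau+\hb^TV_n+o(1).
\]
The integrand is bounded above. Pass to a subsequence along which $\hb\to\beta_*$, and use (\ref{low}), (\ref{lsc}) and Fatou's lemma. Then let $\theta\downarrow0$, and finally let $k\to\infty$. The result is
\[
q_0\le\int_0^\tau\nu(t)\log\frac{\nu(t)}{s(t,\beta_*)}\,dt-p+p\beta_*^T\mu .
\]
In particular, $s(t,\beta_*)<\infty$ for almost all $t$ with $\nu(t)>0$. The right-hand side therefore equals $q_\infty(\lambda_*,\beta_*)$ with $\lambda_*=\nu/s(\cdot,\beta_*)$. This function is bounded, because $s(t,\beta_*)\ge s(\tau,\beta_*)>0$. By (\ref{ident}), $\beta_*=\beta_0$. Hence $\hb\to\beta_0$.

\smallskip
7. It remains to prove the uniform convergence of $\hl$. By (vi) and dominated convergence,
\[
\E\sup_{\|\beta-\beta_0\|\le r}\Bigl|\frac{e^{\beta^TW}}{M_U(\beta)}-\frac{e^{\beta_0^TW}}{M_U(\beta_0)}\Bigr|\to0,\quad r\downarrow0 .
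\]
Together with the SLLN and the Glivenko--Cantelli theorem for the monotone functions $S_n(\cdot,\beta_0)$, this gives
\begin{equation}\label{unif}
\sup_{t\in[0,\tau]}|S_n(t,\hb)-s_0(t)|\to0 .
\end{equation}

Suppose that $\|\hl-\lambda_0\|\ge4a$ along a subsequence, for some $a>0$. Let $t_n$ be a point where $|\hl-\lambda_0|$ is maximal, and put $b_n=\lambda_0(t_n)$. Define
\[
\tilde\lambda_n(t)=\begin{cases}\min\{\hl(t),\ \hl(t_n)-a+L_n|t-t_n|\}&\text{if }\hl(t_n)\ge b_n+4a,\\
\max\{\hl(t),\ \hl(t_n)+a-L_n|t-t_n|\}&\text{if }\hl(t_n)\le b_n-4a.\end{cases}
\]
Then $\tilde\lambda_n\in K_\lambda(L_n)$. The function $\varphi=|\tilde\lambda_n-\hl|$ has Lipschitz constant $2L_n$, and $\varphi(t_n)=a$. So for large $n$
\begin{equation}\label{area}
\int_0^\tau\varphi\,dt\ge\frac{a^2}{4L_n}.
\end{equation}
Moreover, $\varphi(t)=0$ for $|t-t_n|\ge(\|\lambda_0\|+a)/L_n$. In the first case this holds because $\hl\le\hl(t_n)+\|\lambda_0\|$, by the choice of $t_n$. In the second case it holds because $\hl(t_n)\le\|\lambda_0\|$ and $\hl\ge0$.

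Put $\Psi_n=\int\varphi s_0\,dt\ge s_0(\tau)\int\varphi\,dt$, where $s_0(\tau)>0$. By (\ref{area}), the right-hand side of (\ref{hist}) is $o(\Psi_n)$. By uniform continuity, $\lambda_0=b_n+o(1)$ on the support of $\varphi$. Using also (\ref{unif}), we get
\[
\int\varphi\,dN_n=(b_n+o(1))\Psi_n,\qquad\int_0^\tau\varphi(t)S_n(t,\hb)\,dt=(1+o(1))\Psi_n .
\]
Let $G_n=\Q(\tilde\lambda_n,\hb)-\Q(\hl,\hb)$. In the first case, $\tilde\lambda_n\ge b_n+3a$ wherever $\varphi>0$. Hence $\log\hl-\log\tilde\lambda_n\le\varphi/(b_n+3a)$, and
\[
G_n\ge\Bigl(1-\frac{b_n}{b_n+3a}+o(1)\Bigr)\Psi_n .
\]
In the second case, $b_n-3a\ge a$, and $\tilde\lambda_n\le b_n-3a$ wherever $\varphi>0$. Hence $\log\tilde\lambda_n-\log\hl\ge\varphi/(b_n-3a)$ at the failure times, and
\[
G_n\ge\Bigl(\frac{b_n}{b_n-3a}-1+o(1)\Bigr)\Psi_n .
\]
In both cases $G_n\ge\bigl(3a/(\|\lambda_0\|+3a)+o(1)\bigr)\Psi_n$, so $L_nG_n$ is bounded away from zero. But $G_n\le\varepsilon_n=o(1/L_n)$ by (\ref{max}). This contradiction proves the theorem.
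\end{proof}

\begin{rem}
In the growing case, the assumption $\Prob(C=\tau)>0$ cannot be dropped, however slowly $L_n$ grows. Choose $n_k\ge2$ with $L_{n_k}$ strictly increasing and larger than $1/\tau$. Take a censor with $\Prob(C>\tau-1/L_{n_k})=n_k^{-3}$. Almost surely, for large $k$, none of $Y_1,\dots,Y_{n_k}$ exceeds $\tau-1/L_{n_k}$. Continuing $\hat\lambda_{n_k}$ from this point with slope $L_{n_k}$ does not change the objective function. The resulting corrected estimator oscillates by $1$ on intervals of vanishing length, so it does not converge uniformly to $\lambda_0$.
\end{rem}

\section{Necessity of the growth conditions}

The growth conditions are already forced by very simple models.

\begin{ozn}
In a test model, $\beta_0=0$, $\lambda_0\equiv\ell>0$, the covariate $X$ is uniformly distributed on a ball, and $\Prob(C=\tau)=1-\Prob(C=0)=\gamma\in(0,1]$.
\end{ozn}

\begin{thm}\label{nec}
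Assume (i), (ii), and let $0\in B_n$ for all $n$. The following statements are equivalent.
\begin{enumerate}
\item[(A)] Conditions (vii) and (viii) hold.
\item[(B)] Corrected estimation is strongly consistent in every model that satisfies (iii) -- (vi).
\item[(C)] Corrected estimation is strongly consistent in every test model.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{suff} shows that (A) implies (B). Test models satisfy (iii) -- (vi), so (B) implies (C). Assume (C). In a test model, $\Delta$ is independent of $X$, and
\[
p=\gamma(1-e^{-\ell\tau}),\qquad\mu=\E X,\qquad q_0=p\log\ell-p .
\]
Relation (\ref{unif}) holds, since its proof uses only $\hb\to\beta_0$ and the finiteness of $\E e^{\beta^TW}$ near $\beta_0$. As $\hl\to\ell>0$ uniformly, we have $\Q(\hl,\hb)\to q_0$. Thus
\begin{equation}\label{up}
\limsup_{n\to\infty}\,\sup_{\Theta_n}\Q\le q_0\quad\text{a.s.}
\end{equation}

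\smallskip
1. Suppose that (viii) fails. Then $\Prob(\limsup Z_n(c)>\eta)>0$ for some $c\in(0,1)$ and $\eta>0$. Let $X$ be uniform on the ball of radius $\eta/2$ centered at the origin. Choose $\gamma<c$ close to $c$ and $\ell$ small, so that
\begin{equation}\label{choice}
\eta+\log\frac{\gamma(1-e^{-\ell\tau})}{c\ell\tau}>0 .
\end{equation}
The errors of the subjects with $C_i=\tau$ form an i.i.d.\ sequence with the law of $U$. \emph{Eventually} at most $[cn]$ of these subjects are among the first $n$, and no other subject is at risk at a time $t>0$. Therefore, with positive probability, for infinitely many $n$ there is $\beta_n\in B_n$ with
\[
S_n(t,\beta_n)\le ce^{\eta\|\beta_n\|/2}e^{-\eta(1+\|\beta_n\|)}=ce^{-\eta-\eta\|\beta_n\|/2}=:\sigma_n,\quad t>0 .
\]
The constant function $\lambda\equiv p/(\tau\sigma_n)$ belongs to $K_\lambda(L_n)$, and
\[
\Q(\lambda,\beta_n)\ge p_n\log\frac{p}{c\tau}+p_n\eta+\|\beta_n\|\Bigl(\frac{p_n\eta}{2}-\|V_n\|\Bigr)-p .
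\]
Since $V_n\to0$, the right-hand side is at least $q_0+p\bigl(\eta+\log(p/(c\ell\tau))\bigr)+o(1)$. By (\ref{choice}), this contradicts (\ref{up}).

\smallskip
2. Suppose that $L_n\ge\kappa n/\log n$ along a subsequence, for some $\kappa>0$. Take a test model with $\gamma=\ell=1$, so that $\nu\le1$. Place $[\tau/w]$ disjoint open intervals of length $w=\log n/(2n)$ in $[0,\tau]$. Each of them contains no observed failure with probability at least $(1-w)^n\sim n^{-1/2}$. So the expected number of empty intervals tends to infinity.

The events that two given intervals are empty are negatively correlated, because $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$. By Chebyshev's inequality, an empty interval exists with probability tending to one. Along a further subsequence it exists \emph{eventually}. Let $t_n$ be its midpoint, let $a=\min\{\kappa/8,1/2\}$, and put
\[
\tilde\lambda_n(t)=\min\{\hl(t),\ \hl(t_n)-a+L_n|t-t_n|\}.
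\]
Since $\hl\to1$ uniformly, for large $n$ we have $\tilde\lambda_n\in K_\lambda(L_n)$ and $\tilde\lambda_n(t)=\hl(t)$ for $|t-t_n|\ge2a/L_n$. As $2a/L_n\le w/2$, the two functions agree at all failure times. As in (\ref{area}),
\[
\Q(\tilde\lambda_n,\hb)-\Q(\hl,\hb)\ge S_n(\tau,\hb)\frac{a^2}{4L_n}.
\]
Here $S_n(\tau,\hb)\to e^{-\tau}$, which contradicts (\ref{max}). Thus $L_n\log n/n\to0$.

\smallskip
3. In particular, $\log(n/L_n)\to\infty$. Suppose that the second relation in (vii) fails. Then, along a subsequence, there are nonrandom $\beta_n\in B_n$ with $\|\beta_n\|\ge\kappa\log(n/L_n)$ for some $\kappa>0$. Thinning the subsequence, we may assume that $\beta_n/\|\beta_n\|\to v$ and $\sum e^{-\|\beta_n\|}<\infty$.

Take $\gamma=\ell=1$, and let $X$ be uniform on the unit ball centered at $xv$, where $x=3+1/\kappa$. By Markov's inequality and the Borel--Cantelli lemma, $\hat M_n(\beta_n)\le e^{\|\beta_n\|}M_U(\beta_n)$ \emph{eventually} along the subsequence. Hence $S_n(t,\beta_n)\le\sigma_n:=e^{(x+2)\|\beta_n\|}$. Put
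\[
h_n=\Bigl(\frac{L_n}{n\sigma_n}\Bigr)^{1/2},\qquad\lambda(t)=\max_{i\le n}\,(h_n-L_n|t-Y_i|)_+ .
\]
Then $\lambda\in K_\lambda(L_n)$, $\lambda(Y_i)=h_n$ for all $i$, and $\int\lambda\,dt\le nh_n^2/L_n=1/\sigma_n$. Since $V_n\to pxv$,
\[
\Q(\lambda,\beta_n)\ge p_n\log h_n+\beta_n^TV_n-1\ge p\|\beta_n\|\Bigl(x-\frac{x+2}{2}-\frac1{2\kappa}+o(1)\Bigr)-1 .
\]
The expression in parentheses tends to $1/2$. So the right-hand side tends to infinity, contrary to (\ref{up}).
\end{proof}

In particular, the choice $B_n=\R^m$ violates (B) even when $U=0$.

\section{Construction of parameter sets for a given error distribution}

Condition (viii) can be checked by means of the trimmed moment generating function
\[
M_U^\alpha(\beta)=\int_0^\infty\bigl(\Prob(e^{\beta^TU}>y)-\alpha\bigr)_+dy=\int_\alpha^1y_\beta(u)\,du,\quad0<\alpha<1 .
\]
Here $y_\beta$ is the nonincreasing quantile function of $e^{\beta^TU}$. Denote
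\[
\Gamma_n(\alpha)=\sup_{\beta\in B_n}\frac1{1+\|\beta\|}\log\frac{M_U(\beta)}{M_U^\alpha(\beta)}.
\]

\begin{thm}\label{trim}
Assume (i) and (ii). Condition (viii) holds if $\Gamma_n(n^{-1}\log^2n)\to0$, and it holds only if $\Gamma_n(n^{-1})\to0$.
\end{thm}

\begin{proof}
1. Let $P$ be the law of $U$, and let $P_k$ be the empirical law of $U_1,\dots,U_k$. We use the relative deviation inequality of Vapnik and Chervonenkis in the form given in \cite{AST}. For a class $\mathcal A$ of sets with growth function $\Pi$,
\[
\Prob\bigl(P(A)-P_k(A)>\epsilon\sqrt{P(A)}\ \text{ for some }A\in\mathcal A\bigr)\le4\Pi(2k)e^{-k\epsilon^2/4}.
\]
For the sets $\{u:\beta^Tu>z\}$ we have $\Pi(2k)\le(2k+1)^{m+1}$. Take $k=[cn]$, $\alpha=n^{-1}\log^2n$ and $\epsilon=\eta\sqrt\alpha$, with $0<\eta<1$. The probabilities are then summable in $n$. So \emph{eventually} $P_k(A)\ge(1-\eta)(P(A)-\alpha)_+$ for all these sets. Integration gives $\hat M_k(\beta)\ge(1-\eta)M_U^\alpha(\beta)$ for all $\beta$. Thus $Z_n(c)\le\Gamma_n(\alpha)-\log(1-\eta)$ \emph{eventually}, and $\eta$ is arbitrary.

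2. Fix $\beta$, $n\ge2$ and $k\le n$. The variables $e^{\beta^TU_i}$ have the same joint law as $y_\beta(\zeta_i)$, with independent $\zeta_i$ uniform on $(0,1)$. With probability at least $(1-1/n)^n\ge1/4$, all of $\zeta_1,\dots,\zeta_k$ exceed $1/n$. Given this event, $k^{-1}\sum_iy_\beta(\zeta_i)$ has mean $M_U^{1/n}(\beta)/(1-1/n)$. By Markov's inequality, for $\eta>0$,
\begin{equation}\label{markov}
\Prob\bigl(\hat M_k(\beta)\le e^\eta M_U^{1/n}(\beta)\bigr)\ge\frac14\Bigl(1-\frac{e^{-\eta}}{1-1/n}\Bigr).
\end{equation}
Suppose that $\Gamma_n(1/n)>2\eta$ along a subsequence. Apply (\ref{markov}) to a point of $B_n$ at which the expression defining $\Gamma_n(1/n)$ exceeds $2\eta$. We see that $\Prob(Z_n(c)\ge\eta)$ stays away from zero along the subsequence, so (viii) fails.
\end{proof}

For standard error distributions the two criteria coincide. For $\beta$ in the interior of $\mathcal D$, let
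\[
H(\beta)=\beta^T\nabla\log M_U(\beta)-\log M_U(\beta)
\]
be the relative entropy of the tilted error law with respect to the law of $U$.

\begin{cor}\label{ex}
Assume (i) and (ii).
\begin{enumerate}
\item[(a)] Let $U\sim N(0,\Sigma)$, where $\Sigma$ may be singular. Then (viii) is equivalent to
\[
\sup_{\beta\in B_n}\frac{\bigl(\sqrt{\beta^T\Sigma\beta}-\sqrt{2\log n}\bigr)_+^2}{1+\|\beta\|}\to0 .
\]
For $\Sigma=\sigma_U^2I_m$ with $\sigma_U>0$, this means that
\[
\bigl(\sigma_UR_n-\sqrt{2\log n}\bigr)_+=o\bigl((\log n)^{1/4}\bigr).
\]
\item[(b)] Let $m=1$, and let $U$ have the Laplace density $(2b)^{-1}e^{-|u|/b}$. Then (viii) is equivalent to $(1-bR_n)\log n\to\infty$.
\item[(c)] If $U$ is bounded, then (viii) holds for all sets $B_n$.
\item[(d)] For any error law, (viii) holds if $B_n$ lies in the interior of $\mathcal D$ and $\sup_{B_n}H=o(\log n)$.
\end{enumerate}
\end{cor}

\begin{proof}
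Let $\alpha$ stand for either $n^{-1}$ or $n^{-1}\log^2n$. In each case we apply Theorem \ref{trim}.

(a) Put $r=\sqrt{\beta^T\Sigma\beta}$. Let $\Phi$ be the standard normal distribution function, and let $\Phi(-z)=\alpha$. Then $M_U^\alpha(\beta)/M_U(\beta)=\Phi(z-r)$, and $z=\sqrt{2\log n}+o(1)$ for both values of $\alpha$.

The points with $r\le z/2$ contribute at most $-\log\Phi(z/2)=o(1)$ to $\Gamma_n(\alpha)$. For $r>z/2$, the norm $\|\beta\|$ tends to infinity uniformly, and
\[
\tfrac12(r-z)_+^2\le-\log\Phi(z-r)\le(r-z)_+^2+2 .
\]
Hence, for both values of $\alpha$, the relation $\Gamma_n(\alpha)\to0$ is equivalent to the stated one. For $\Sigma=\sigma_U^2I_m$, the stated ratio is a nondecreasing function of $\|\beta\|$, and evaluating it at $R_n$ gives the second claim.

(b) Here $\mathcal D=(-1/b,1/b)$. With $y=b|\beta|$ and $\alpha\le1/2$, direct integration gives
\[
\frac{M_U^\alpha(\beta)}{M_U(\beta)}=1-\frac{1+y}{2}(2\alpha)^{1-y}.
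\]
Since $\beta$ is bounded, $\Gamma_n(\alpha)\to0$ exactly when $(2\alpha)^{1-bR_n}\to0$. For both values of $\alpha$ this is the stated condition.

(c) Let $\|U\|\le b$ and $\eta>0$. Cover the support of $U$ by finitely many balls of radius $\eta$ centered in it, and let $\pi>0$ be the smallest of their probabilities. For any $\beta$, on one of these balls $\beta^Tu$ is at least its maximum over the support minus $2\eta\|\beta\|$. So
\[
M_U^\alpha(\beta)\ge(\pi-\alpha)e^{-2\eta\|\beta\|}M_U(\beta).
\]
Also $M_U^\alpha(\beta)\ge(1-\alpha e^{b\|\beta\|})M_U(\beta)$, because $M_U\ge1$. Use the first bound for $\|\beta\|>\eta^{-1}\log(2/\pi)$ and the second one otherwise. This gives $\limsup\Gamma_n(\alpha)\le3\eta$, and $\eta$ is arbitrary.

(d) Put $\xi=e^{\beta^TU}/M_U(\beta)$. Then $\E\xi=1$ and $\E\xi\log_+\xi\le H(\beta)+1$. Therefore
\[
\frac{M_U^\alpha(\beta)}{M_U(\beta)}\ge\int_0^{\sqrt n}\bigl(\Prob(\xi>y)-\alpha\bigr)dy\ge1-\frac{2(H(\beta)+1)}{\log n}-\alpha\sqrt n .
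\]
The right-hand side tends to $1$ uniformly on $B_n$.
\end{proof}

\begin{rem}
For normal errors, the constant $\sqrt2$ is sharp in each model with a bounded covariate. Let $U\sim N(0,\sigma_U^2I_m)$, let $X$ be bounded, and assume (iii) -- (vi). Suppose that $B_n$ contains a point $\beta_n$ with $\sigma_U\|\beta_n\|=(1+\theta)\sqrt{2\log n}$, where $\theta>0$. Then $M_U^{1/n}(\beta_n)\le n^{-\theta^2}M_U(\beta_n)$. By (\ref{markov}), $S_n(0,\beta_n)\le n^{-\theta^2+o(1)}$ with probability bounded away from zero. On this event the constant function $\lambda\equiv n^{\theta^2/2}$ gives $\Q(\lambda,\beta_n)\ge(p\theta^2/2+o(1))\log n$. Since always $\Q(\lambda,\beta)\le\log_+\|\lambda\|+\|\beta\|\,\|V_n\|$, corrected estimation is not strongly consistent.
\end{rem}

Finally, we give parameter sets that depend only on $n$ and on the law of the error.

\begin{cor}
Assume (i), (iii), (iv). Let $\lambda_0\not\equiv0$ be continuous and nonnegative, and let $\beta_0$ be any interior point of $\mathcal D$. Put $\varepsilon_n=1/n$ and
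\[
B_n=\bigl\{\beta\in\operatorname{int}\mathcal D:\ \|\beta\|\le\sqrt{\log n},\ H(\beta)\le\sqrt{\log n}\bigr\}.
\]
Then corrected estimation is strongly consistent in each of the following cases:
\begin{enumerate}
\item[(a)] $L_n\equiv L$ and $\lambda_0\in K_\lambda(L)$;
\item[(b)] $L_n=\sqrt n$, $\Prob(C=\tau)>0$, and $\E e^{\beta^TX}<\infty$ for all $\beta$ near $\beta_0$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $H(\beta_0)<\infty$, the point $\beta_0$ lies in $B_n$ for large $n$. Conditions (vi) and (vii) are immediate, and (viii) follows from Corollary \ref{ex}(d). It remains to apply Theorem \ref{suff}.
\end{proof}

\section{Conclusion}
We have characterized the expanding parameter sets on which corrected estimation is strongly consistent in every model satisfying (iii) -- (vi). The set for $\beta$ is limited by two effects: the sample underestimates $M_U(\beta)$, and the fitted hazard can concentrate in peaks at the failure times. The Lipschitz constant is limited by the largest gap between failures. In contrast to Kukush and Chernova (2017), no bound on $\beta_0$ is needed, and for censors with an atom at $\tau$ and covariates with exponential moments near $\beta_0$, the baseline hazard rate may be merely continuous. The condition on the errors is explicit for normal, Laplace and bounded laws. For a general law, the two analytic criteria of Theorem \ref{trim} differ by a factor $\log^2n$ in the trimming level. Limit distributions in the growing case are left for further study.

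\begin{thebibliography}{99}

\bibitem{AST} M. Anthony and J. Shawe-Taylor, \emph{A result of Vapnik with applications}, Discrete Appl. Math. \textbf{47} (1993), 207--217.

\bibitem{Aug} T. Augustin, \emph{An exact corrected log-likelihood function for Cox's proportional hazards model under measurement error and some extensions}, Scand. J. Statist. \textbf{31} (2004), 43--50.

\bibitem{BBM} G. Ben Arous, L. V. Bogachev, and S. A. Molchanov, \emph{Limit theorems for sums of random exponentials}, Probab. Theory Related Fields \textbf{132} (2005), 579--612.

\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. \textbf{28} (2018), 1099--1135.

\bibitem{CK18} O. Chernova and A. Kukush, \emph{Confidence regions in Cox proportional hazards model with measurement errors and unbounded parameter set}, Mod. Stoch. Theory Appl. \textbf{5} (2018), 37--52; arXiv:1804.01674.

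\bibitem{CK19} O. Chernova and A. Kukush, \emph{Testing linear and nonlinear hypotheses in a Cox proportional hazards model with errors in covariates}, Lithuanian J. Statist. \textbf{58} (2019), 39--47.

\bibitem{ChiKu} C. Chimisov and A. Kukush, \emph{Asymptotic normality of corrected estimator in Cox proportional hazards model with measurement error}, Mod. Stoch. Theory Appl. \textbf{1} (2014), 13--32.

\bibitem{Cox} D. R. Cox, \emph{Regression models and life tables}, J. Roy. Statist. Soc. Ser. B \textbf{34} (1972), 187--220.

\bibitem{GH} S. Geman and C.-R. Hwang, \emph{Nonparametric maximum likelihood estimation by the method of sieves}, Ann. Statist. \textbf{10} (1982), 401--414.

\bibitem{Huang} Y. Huang, \emph{Corrected score with sizable covariate measurement error: pathology and remedy}, Statist. Sinica \textbf{24} (2014), 357--374.

\bibitem{KG} F. H. Kong and M. Gu, \emph{Consistent estimation in Cox proportional hazards model with covariate measurement errors}, Statist. Sinica \textbf{9} (1999), 953--969.

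\bibitem{KuBar} A. Kukush, S. Baran, I. Fazekas, and E. Usoltseva, \emph{Simultaneous estimation of baseline hazard rate and regression parameters in Cox proportional hazards model with measurement error}, J. Statist. Res. \textbf{45} (2011), 77--94.

\bibitem{KC} A. Kukush and O. Chernova, \emph{Consistent estimation in Cox proportional hazards model with measurement errors and unbounded parameter set}, Teor. Imovir. Mat. Stat. \textbf{96} (2017), 100--109; English transl., Theory Probab. Math. Statist. \textbf{96} (2018), 101--110; arXiv:1703.10940.

\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148--188.

\bibitem{Peng} J. Peng, \emph{Sup-norm convergence rates of nonparametric least squares estimators via local perturbations}, arXiv:2612.09358 (2026).

\bibitem{SZ} J. Schmidt-Hieber and P. Zamolodtchikov, \emph{Local convergence rates of the nonparametric least squares estimator with applications to transfer learning}, Bernoulli \textbf{30} (2024), 1845--1877.

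\end{thebibliography}

\end{document}
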